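\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dif}{\mathrm{d}}
\def\mR{\mathbb R}\def\mZ{\mathbb Z}\def\mE{\mathbb E}\def\mP{\mathbb P}
\def\mW{\mathbb W}\def\mD{\mathbb D}\def\mL{\mathbb L}\def\mM{\mathbb M}
\def\cP{\mathcal P}\def\cM{\mathcal M}\def\sF{\mathscr F}\def\sL{\mathscr L}
\def\<{\langle}\def\>{\rangle}

\begin{document}

\title[Nonuniqueness for Zakai equations]{Nonuniqueness for the space-distribution dependent Zakai equations of well-posed McKean-Vlasov systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether well-posedness of a McKean-Vlasov signal implies uniqueness for its space-distribution dependent Zakai equation. The coefficients are bounded and Lipschitz in the distribution, and their regularity in space is measured by a concave modulus. For an Osgood modulus, strong solutions are unique. For every other modulus we construct two scalar counterexamples with continuous, time-dependent, degenerate coefficients. In the first, the signal equation is strongly well posed. Yet for every initial law with finite second moment and every bounded sensor, the Zakai equation has a continuum of strong solutions, mutually singular at the final time. In the second, the nonlinear Fokker-Planck equation is well posed from all initial times and laws, but from every law at time zero the signal has a continuum of path laws. This disproves, already without common noise, a reverse implication expected by Lacker, Shkolnikov and Zhang. It also follows that Cherny's theorem does not extend to McKean-Vlasov equations.
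\end{abstract}

\maketitle

\section{Introduction}

The coefficients of a McKean-Vlasov stochastic differential equation (SDE) depend on the law of its solution. These laws solve a nonlinear Fokker-Planck equation, and inserting them into the coefficients gives an ordinary SDE, the \emph{frozen} equation. We recall some work relating the three equations. Barbu and R\"ockner \cite{br} and Ren, R\"ockner and Wang \cite{rrw} obtained uniqueness in law from uniqueness for both the nonlinear and the frozen Fokker-Planck equation. Lacker, Shkolnikov and Zhang \cite[Section 1.6]{lsz} showed, allowing a common noise, that uniqueness for the SDE gives uniqueness for the equation of its marginals, and considered the reverse implication ``likely true''. Scheutzow \cite{sch} and Bergerhausen, Nikolaev and Pr\"omel \cite{bnp} showed that dependence on the law can destroy uniqueness. Abedi, Bechtold and Rehmeier \cite{abr} found different McKean-Vlasov SDEs whose solutions share their marginals.

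In nonlinear filtering, uniqueness is what allows one to identify a solution of the Zakai equation with the filter. For sufficiently regular coefficients which do not depend on the law, it follows from a chain of three theorems. Uniqueness of the marginals from all initial data gives uniqueness in law (Stroock and Varadhan \cite[Theorem 6.2.3]{sv}). This gives uniqueness of the joint law of the signal and the noise (Cherny \cite{ch}). That in turn gives uniqueness for the filtered martingale problem and the filtering equations (Kurtz and Ocone \cite{ko}). Filtering of McKean-Vlasov signals was studied by Sen and Caines \cite{sc}. For correlated noises, Liu and Qiao \cite{lq} derived a Zakai equation on $\mR^n\times\cP_2(\mR^n)$. Under log-Lipschitz conditions in space, they proved that its strong solution is unique \emph{provided} the filtered martingale problem has uniqueness \cite[Theorem 4.9]{lq}.

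Here we determine how far that proviso can be replaced by well-posedness of the system itself. Let $W,V$ be independent Brownian motions of dimensions $d$ and $m$, and consider on $\mR^n\times\mR^m$
\begin{align}
\dif X_t&=b(t,X_t,\sL_{X_t})\dif t+\sigma_0(t,X_t,\sL_{X_t})\dif W_t+\sigma_1(t,X_t,\sL_{X_t})\dif V_t,\label{sig}\\
\dif Y_t&=h(t,X_t,\sL_{X_t})\dif t+\dif V_t,\qquad Y_0=0,\quad 0\le t\le T.\label{obs}
\end{align}
All coefficients are bounded. Those of the signal are Lipschitz in the law, and their regularity in space is measured by a concave modulus $\omega$. If $\int_0^1\dif r/\omega(r)=\infty$, as in \cite{lq}, known tools show that the proviso is unnecessary (Theorem \ref{osgood}). Our main result is that whenever this integral converges, for instance if $\omega(r)=r\log^{1+\varepsilon}(1/r)$ near zero, \emph{each of the three links of the classical chain breaks}, already in dimension one.

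First, we construct a strongly well-posed signal which is an integer at time $T$, whatever its law at time zero. For every such law in $\cP_2(\mR)$, every bounded sensor and every $a\in[0,1)$, its Zakai equation has a strong solution which places the signal in $\mZ+a$ (Theorem \ref{main1}). So the dependence on the law can create uniqueness, and the Zakai equation does not inherit it.

Second, we construct a nonlinear Fokker-Planck equation which is well posed from all initial times and laws, while the SDE has a continuum of path laws from every law at time zero (Theorem \ref{main2}). This refutes the expectation in \cite{lsz}, and shows that the assumption on the frozen equation in \cite[Corollary 4.2]{rrw} cannot be dropped. In contrast with \cite{abr}, our processes solve one and the same SDE. A variant has uniqueness in law from all initial data, but not joint uniqueness in law (Corollary \ref{cherny}). We know of no earlier examples of these three phenomena.

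Section \ref{pre} collects notation and two known superposition principles. Section \ref{fil} presents the filtering equations and treats Osgood moduli. The counterexamples occupy Sections \ref{one} and \ref{two}, and Section \ref{con} discusses their scope.

The letters $C$ and $c$ stand for positive constants, not necessarily the same at each occurrence.

\section{Preliminary}\label{pre}

This section fixes notation and states the two superposition principles that we use.

\subsection{Notation}

We write $\<\mu,f\>=\int f\dif\mu$, and $\sL_\xi$ for the law of $\xi$. Filtrations satisfy the usual conditions. Let $\cP(\mR^n)$ be the set of probability measures on $\mR^n$, with the metric
$$
\mD(\mu,\nu)=\inf\{\mE[|\xi-\xi'|\wedge1]:\sL_\xi=\mu,\ \sL_{\xi'}=\nu\}
$$
of weak convergence. Then $|\<\mu-\nu,f\>|\le\max\{2\|f\|_\infty,\mathrm{Lip}\,f\}\,\mD(\mu,\nu)$. The set $\cP_2(\mR^n)$ of laws with finite second moment carries the Wasserstein metric $\mW_2\ge\mD$.

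Put $E=\mR^n\times\cP_2(\mR^n)$, and let $\cM(E)$ be the space of finite nonnegative measures on $E$ with the weak topology. As in \cite{lq}, $C_b^{2,2}(E)$ consists of the bounded uniformly continuous functions $F$ for which $\partial_xF$, $\partial_x^2F$ and the Lions derivatives $\partial_\mu F$, $\partial_y\partial_\mu F$, $\partial^2_\mu F$ are bounded and continuous.

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$. It is \emph{Osgood} if $\int_0^1\dif r/\omega(r)=\infty$. A modulus is subadditive and $\omega(r)/r$ is nonincreasing. Hence, for $\ell>0$ and $r\ge0$,
\begin{equation}\label{scale}
\omega(\ell)\Big(1\wedge\frac r\ell\Big)\le\omega(r),\qquad
\ell\,\omega(\ell)\Big(1\wedge\frac r\ell\Big)^2\le r\,\omega(r).
\end{equation}

\subsection{Two superposition principles}

A solution of a Fokker-Planck equation on a Euclidean space always means a weakly continuous curve of probability measures satisfying the equation against $C_c^\infty$ functions.

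\begin{lemma}[{\cite{fi}, \cite[Theorem 2.5]{tr}}]\label{sup1}
Consider an ordinary SDE with bounded Borel coefficients. Every solution of its Fokker-Planck equation is the curve of marginals of a weak solution of the SDE.
\end{lemma}

\begin{lemma}[{\cite[Theorem 1.5]{lsz}, without common noise}]\label{sup2}
Let $A_{t,\mu}$ be a diffusion generator with bounded Borel coefficients on $[0,T]\times\mR^n\times\cP(\mR^n)$. Let $(P_t)$ be a continuous curve in $\cP(\cP(\mR^n))$ such that
$$
\<P_t-P_0,F\>=\int_0^t\!\!\int\sum_{i=1}^k\partial_if(\<\mu,\varphi\>)\<\mu,A_{s,\mu}\varphi_i\>P_s(\dif\mu)\dif s
$$
whenever $F(\mu)=f(\<\mu,\varphi\>)$ with $f\in C_c^2(\mR^k)$ and $\varphi\in C_c^\infty(\mR^n)^k$. Then some continuous $\cP(\mR^n)$-valued process $(\mu_t)$ with marginals $(P_t)$ solves $\partial_t\mu_t=A^*_{t,\mu_t}\mu_t$ almost surely.
\end{lemma}

\section{Nonlinear filtering problems and frozen signal equations}\label{fil}

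In this section we show that every solution of the frozen equation generates a solution of the Zakai equation. We then prove uniqueness for Osgood moduli.

\subsection{The framework}

The sensor $h$ is always bounded and Borel. For the signal we use two hypotheses.

\medskip\noindent
$(\mathbf H_\omega)$ The coefficients $b,\sigma_0,\sigma_1$ are bounded and Borel on $[0,T]\times E$, and for $i=0,1$,
\begin{align*}
|b(t,x,\mu)-b(t,y,\nu)|&\le C\big(\omega(|x-y|)+\mW_2(\mu,\nu)\big),\\
\|\sigma_i(t,x,\mu)-\sigma_i(t,y,\nu)\|^2&\le C\big(|x-y|\,\omega(|x-y|)+\mW_2^2(\mu,\nu)\big).
\end{align*}
$(\mathbf H^*_\omega)$ We have $n=d=m=1$. The coefficients are bounded and continuous on $[0,T]\times\mR\times\cP(\mR)$, and the same inequalities hold with $\mD$ in place of $\mW_2$.

\medskip
Clearly $(\mathbf H_\omega^*)$ implies $(\mathbf H_\omega)$. For bounded coefficients, the assumptions of \cite{lq} give $(\mathbf H_\omega)$ with $\omega(r)=r\log(e+1/r)$.

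\begin{definition}
Eq.\eqref{sig} is strongly well posed if, on every filtered probability space carrying $(W,V)$, for every $s\in[0,T)$ and every $\sF_s$-measurable initial value, it has exactly one continuous adapted solution on $[s,T]$.
\end{definition}

This property implies uniqueness in law. It holds for bounded coefficients which are Lipschitz in $x$ and $\mD$-Lipschitz in $\mu$, by Picard iteration for $X-X_s$ in $L^2$.

Write $\alpha=\sigma_0\sigma_0^*+\sigma_1\sigma_1^*$ and $A_{t,\mu}f=b(t,\cdot,\mu)\cdot\nabla f+\frac12\alpha(t,\cdot,\mu):\nabla^2f$. The nonlinear Fokker-Planck equation is
\begin{equation}\label{nfp}
\partial_t\mu_t=A_{t,\mu_t}^*\mu_t,
\end{equation}
and the equation frozen at one of its solutions is
\begin{equation}\label{fro}
\dif Z_t=b(t,Z_t,\mu_t)\dif t+\sigma_0(t,Z_t,\mu_t)\dif W_t+\sigma_1(t,Z_t,\mu_t)\dif V_t .
\end{equation}
By It\^o's formula and Lemma \ref{sup1}, the solutions of \eqref{nfp} are exactly the marginal curves of weak solutions of \eqref{sig}. In particular, those starting in $\cP_2(\mR^n)$ stay there and are $\mW_2$-continuous.

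For $F\in C_b^{2,2}(E)$ put $\mM_tF=Fh+\sigma_1^*\partial_xF$ and
\begin{align*}
\mL_tF(x,\mu)={}&A_{t,\mu}F(\cdot,\mu)(x)+\int b(t,y,\mu)\cdot\partial_\mu F(x,\mu)(y)\,\mu(\dif y)\\
&+\frac12\int\alpha(t,y,\mu):\partial_y\partial_\mu F(x,\mu)(y)\,\mu(\dif y).
\end{align*}
Under the reference measure the observation is a Brownian motion. We therefore regard solutions as functionals on Wiener space, with coordinate process $Y$ and expectation $\tilde\mE$.

\begin{definition}
Let $\mu_0\in\cP_2(\mR^n)$. A strong solution of the space-distribution dependent Zakai equation is a continuous $(\sF^Y_t)$-adapted $\cM(E)$-valued process such that
\begin{equation}\label{zak}
\dif\<\Sigma_t,F\>=\<\Sigma_t,\mL_tF\>\dif t+\<\Sigma_t,\mM_tF\>\cdot\dif Y_t,\qquad\Sigma_0=\mu_0\otimes\delta_{\mu_0},
\end{equation}
for all $F\in C_b^{2,2}(E)$.
\end{definition}

This is \cite[Definition 4.3]{lq}, except that unbounded test functions, for which the pairings need not exist, are left out. The associated Kushner-Stratonovich equation is
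\begin{equation}\label{ks}
\dif\<\Pi_t,F\>=\<\Pi_t,\mL_tF\>\dif t+\big(\<\Pi_t,\mM_tF\>-\<\Pi_t,F\>\<\Pi_t,h\>\big)\cdot\big(\dif Y_t-\<\Pi_t,h\>\dif t\big).
\end{equation}
The associated Fokker-Planck equation on $\cM(E)$ \cite[Definition 5.4]{lq} is
\begin{equation}\label{fpm}
\partial_t\Xi_t=\mathbf L_t^*\Xi_t .
\end{equation}
It is tested against $G(\Sigma)=g(\<\Sigma,F_1\>,\dots,\<\Sigma,F_k\>)$ with $g\in C_b^2(\mR^k)$, where
$$
\mathbf L_tG=\sum_i\partial_ig\,\<\Sigma,\mL_tF_i\>+\frac12\sum_{i,j}\partial_{ij}g\,\<\Sigma,\mM_tF_i\>\cdot\<\Sigma,\mM_tF_j\>.
$$

\subsection{Solutions generated by the frozen equation}

The derivation of \eqref{zak} never uses that $\mu_t$ is the law of the observed particle. The next lemma records this. A deterministic analogue is \cite[Theorem 4.3(i)]{rrw}.

\begin{lemma}\label{lift}
Assume $(\mathbf H_\omega)$. Let $(\mu_t)$ solve \eqref{nfp} with $\mu_0\in\cP_2(\mR^n)$, and let $Z$ solve \eqref{fro} with $\sL_{Z_0}=\mu_0$. Put $Y^Z_t=V_t+\int_0^th(s,Z_s,\mu_s)\dif s$. Then \eqref{zak} has a strong solution $\Sigma^Z$ of strictly positive mass such that
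\begin{equation}\label{rep}
\tilde\mE\big[\<\Sigma^Z_t,F\>\Psi(Y)\big]=\mE\big[F(Z_t,\mu_t)\Psi(Y^Z)\big]
\end{equation}
for all bounded Borel $F$ and all bounded Borel functions $\Psi$ of the path up to time $t$. Its normalization $\Pi^Z$ solves \eqref{ks}, and its marginal laws solve \eqref{fpm}.
\end{lemma}

\begin{proof}
Write $h_s=h(s,Z_s,\mu_s)$ and $\Gamma_t=\exp\{\int_0^th_s\cdot\dif Y_s^Z-\frac12\int_0^t|h_s|^2\dif s\}$. Under $\dif\mathbb Q=\Gamma_T^{-1}\dif\mP$, the pair $(W,Y^Z)$ is an $(\sF_t)$-Brownian motion and $\sup_t\Gamma_t$ has all moments. Using a regular conditional distribution, define
$$
\<\Sigma_t^Z,F\>=\mE^{\mathbb Q}\big[F(Z_t,\mu_t)\Gamma_t\,\big|\,Y^Z_s,\ s\le T\big].
$$
This process has positive mass, and it is continuous by dominated convergence. It is adapted and has the right initial value, because the increments of $Y^Z$ after time $t$ are $\mathbb Q$-independent of $\sF_t$. Formula \eqref{rep} is immediate.

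For $F\in C_b^{2,2}(E)$, It\^o's formula along a flow of measures \cite[Proposition 5.102]{cd} gives
$$
\dif\big(\Gamma_tF(Z_t,\mu_t)\big)=\Gamma_t\big(\mL_tF\,\dif t+\mM_tF\cdot\dif Y_t^Z+\sigma_0^*\partial_xF\cdot\dif W_t\big),
$$
with all functions evaluated at $(Z_t,\mu_t)$. The integrands are square integrable. Conditioning on $Y^Z$ removes the last integral and passes under the other two (cf.\ \cite[Lemma 3.21]{bc}). This proves \eqref{zak}.

It\^o's formula for $\<\Sigma^Z,F\>/\<\Sigma^Z,1\>$ gives \eqref{ks}. It\^o's formula for $G(\Sigma^Z)$ gives \eqref{fpm} after taking expectations. All terms are integrable, since the coefficients are bounded and the mass has all moments.
\end{proof}

If $Z$ solves \eqref{sig} with marginals $(\mu_t)$, then $\Sigma^Z$ is its \emph{unnormalized filter}.

\subsection{Uniqueness for Osgood moduli}

The following result is included to locate the threshold. Its proof combines superposition with the usual testing against exponential martingales \cite[Chapter 4]{bc}.

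\begin{theorem}\label{osgood}
Assume $(\mathbf H_\omega)$ with $\omega$ Osgood, and let $\mu_0\in\cP_2(\mR^n)$. Then \eqref{nfp} has at most one solution, pathwise uniqueness holds for \eqref{sig}, and \eqref{zak} has at most one strong solution.
\end{theorem}

\begin{proof}
{\it Step 1.} The function $\varrho(v)=v+\sqrt v\,\omega(\sqrt v)$ is concave and increasing, and $\int_0^1\dif v/\varrho(v)=\infty$. Let $(\mu_t),(\mu_t')$ solve \eqref{nfp} from $\mu_0$. If $Z,Z'$ solve the corresponding frozen equations with the same noises and initial value, then $v(t)=\mE|Z_t-Z_t'|^2$ satisfies, by It\^o's formula and Jensen's inequality,
\begin{equation}\label{bih}
v(t)\le C\int_0^t\big(\varrho(v(s))+\mW_2^2(\mu_s,\mu'_s)\big)\dif s .
\end{equation}
For $\mu=\mu'$, Bihari's inequality gives pathwise uniqueness for \eqref{fro}. By Lemma \ref{sup1} and the Yamada-Watanabe theorem, such $Z,Z'$ therefore exist and have marginals $\mu_t,\mu_t'$. So $\mW_2^2(\mu_s,\mu_s')\le v(s)$, and \eqref{bih} gives $v=0$. This proves the first two claims.

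{\it Step 2.} Let $\Sigma$ be a strong solution. Since $\dif\<\Sigma,1\>=\<\Sigma,h\>\cdot\dif Y$ and $h$ is bounded, $\sup_t\<\Sigma_t,1\>$ has all moments. Taking expectations in \eqref{zak}, we see that $P_t=\tilde\mE\,\Sigma_t(\mR^n\times\cdot)$ satisfies the hypothesis of Lemma \ref{sup2}, with the coefficients extended by zero outside $\cP_2(\mR^n)$. By that lemma and Step 1, $P_t=\delta_{\mu_t}$, where $(\mu_t)$ is the solution of \eqref{nfp}. Thus $\Sigma_t=\rho_t\otimes\delta_{\mu_t}$ a.s.\ for a random measure $\rho_t$ on $\mR^n$.

{\it Step 3.} Fix a step function $p:[0,T]\to\mR^m$ and a constant $\lambda\ge\sup|p\cdot h|$. Put
$$
\mathcal E_t=\exp\Big\{\int_0^tp\cdot\dif Y-\frac12\int_0^t|p|^2\dif s\Big\},\qquad\nu_t=e^{-\lambda t}\,\tilde\mE[\mathcal E_t\rho_t].
$$
It\^o's formula gives $\frac{\dif}{\dif t}\<\nu_t,f\>=\<\nu_t,G_tf-k_tf\>$ for $f\in C_b^\infty(\mR^n)$, where
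$$
G_t=A_{t,\mu_t}+\big(\sigma_1(t,\cdot,\mu_t)p_t\big)\cdot\nabla,\qquad k_t=\lambda-p_t\cdot h(t,\cdot,\mu_t)\ge0 .
$$
An integration by parts in $z$ shows that the probability measures
$$
\nu_t(\dif x)\,e^{-z}1_{\{z>0\}}\dif z+\Big(\int_0^tk_s\nu_s\,\dif s\Big)(\dif x)\,\delta_0(\dif z)
$$
solve the Fokker-Planck equation of the generator $1_{\{z>0\}}(G_t-k_t\partial_z)$. Let $(Z,R)$ be the process given by Lemma \ref{sup1}.

The estimate \eqref{bih} also applies to \eqref{fro} with the additional drift $\sigma_1p$, and it applies up to stopping times. That equation has bounded coefficients continuous in $x$, so it has a unique strong solution $\bar Z$ from $Z_0$. Moreover $Z=\bar Z$ until $R$ reaches zero. Since $R_0$ is exponential and independent of $\bar Z$,
$$
\<\nu_t,f\>=\mE[f(Z_t);R_t>0]=\mE\Big[f(\bar Z_t)\exp\Big\{-\int_0^tk_s(\bar Z_s)\dif s\Big\}\Big].
$$
The right side does not depend on $\Sigma$. The variables $\mathcal E_t$ are total in $L^2(\sF_t^Y)$, so $\rho_t$ is uniquely determined.
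\end{proof}

\section{Nonuniqueness for the Zakai equation of a strongly well-posed system}\label{one}

From now on $\omega$ is any modulus with
\begin{equation}\label{non}
\int_0^1\frac{\dif r}{\omega(r)}<\infty .
\end{equation}
We take $T=3$; other horizons follow by rescaling time. On $[0,2]$ we bring every initial law onto $\mZ$. On $[2,3]$ the frozen equation can leave $\mZ$, while the McKean-Vlasov equation cannot.

\subsection{Bringing the signal to the integers}

Call a pair $(b,\sigma)$ a \emph{block} if it has the following three properties. The triple $(b,\sigma,0)$ satisfies $(\mathbf H_\omega^*)$ on $[0,1]$. Both functions tend to zero uniformly as $t\downarrow0$. For each $\delta>0$, both are Lipschitz in $x$, uniformly in $\mu$ and $t\in[\delta,1-\delta]$. The equation of a block is \eqref{sig} with coefficients $(b,\sigma,0)$.

Uniqueness for a block can fail only at time zero. The next lemma turns the block off, for a short time, for all initial laws outside a prescribed closed set.

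\begin{lemma}\label{switch}
Let $(b,\sigma)$ be a block and let $K\subset\cP(\mR)$ be closed and nonempty. There is a block $(b^K,\sigma^K)$ with $|b^K|\le|b|$ and $|\sigma^K|\le|\sigma|$ such that:

(i) from time $0$ and an initial law in $K$, the two blocks have the same solutions;

(ii) from time $0$ and an initial law outside $K$, or from a time $s>0$ and any initial law, the new block has exactly one solution for each initial value and Brownian motion.
\end{lemma}

\begin{proof}
Choose a continuous, strictly increasing $L$ with $L(0)=0$ and $|b|+|\sigma|\le L(t)$. For $t>0$ put
$$
\psi(t,\mu)=1\wedge\Big(3-\frac{\mD(\mu,K)}{L(t)}\Big)^+,\qquad(b^K,\sigma^K)=\psi\cdot(b,\sigma),
$$
and let both functions vanish at $t=0$. Since $L(t)|\psi(t,\mu)-\psi(t,\nu)|\le\mD(\mu,\nu)$, this is a block.

Any solution of either equation from time $0$ satisfies
$$
\mD(\sL_{X_t},\sL_{X_0})\le\mE|X_t-X_0|\le2L(t).
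$$
If $\sL_{X_0}\in K$, then $\psi(t,\sL_{X_t})=1$ for all $t>0$, which proves (i). Otherwise $\psi(t,\sL_{X_t})=0$ as long as $5L(t)\le\mD(\sL_{X_0},K)$. The constant process is then the only solution on some interval $[0,\delta]$. From any positive time, the Lipschitz theory gives a unique solution for $t<1$, and it extends continuously to $t=1$. This proves (ii).
\end{proof}

\begin{lemma}\label{round}
There are coefficients on $[0,2]$ which satisfy $(\mathbf H_\omega^*)$, vanish at $t=2$, and make \eqref{sig} strongly well posed. For every law of $X_0$, the variable $X_1$ has a density, the path on $[1,2]$ is a function of $X_1$, and $N:=X_2$ is the integer nearest to $X_1$. Each parity of $N$ has probability at least $1/5$.
\end{lemma}

\begin{proof}
On $[0,1]$ take $b=0$ and $\sigma_0=\sigma_1=\sqrt{1-t}$. Then $X_1=X_0+G$, with $G$ standard normal and independent of $X_0$. So $\sL_{X_1}$ belongs to the closed set $K_1$ of probability measures bounded by Lebesgue measure. The nearest integer has either parity with probability at least $\mP(1/2<G<3/2)>1/5$.

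By \eqref{non}, there are a constant $c_1$ and a strictly decreasing $r\in C^1[0,1]$ with
$$
r(0)=\tfrac12,\qquad r(1)=0,\qquad r'=-c_1\,\omega\big(r\wedge(\tfrac12-r)\big).
$$
For $0<t<1$, let $v(t,\cdot)$ be odd and $1$-periodic, with values $0,r'(t),0$ at the points $0,r(t),1/2$, and linear in between. Put $v=0$ for $t=0,1$. By \eqref{scale} with $\ell=r\wedge(\frac12-r)$, the pair $(v,0)$ is a block, and $v\to0$ uniformly as $t\to1$.

Let $k\in\mZ$ and $|x_0-k|<1/2$. Along any solution of $\dot x=v(t,x)$ from $x_0$, the ratio $(x_t-k)/r(t)$ is constant while its absolute value is below $1$. Hence $x_t=k+2r(t)(x_0-k)$ is the only solution, and it ends at $k$.

On $[1,2]$ we use the block $(v^{K_1},0)$, shifted in time. Laws in $K_1$ do not charge $\mZ+1/2$, so Lemma \ref{switch} gives all the claims.
\end{proof}

\subsection{An autonomous equation in which the law creates uniqueness}

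Choose $1=z_0>z_1>\cdots\downarrow0$ so fast that
$$
\sum_k\omega(z_k)<\infty,\qquad\sum_k\int_0^{z_k}\frac{\dif r}{\omega(r)}<\infty .
$$
Let $S$ be the closed set $\mZ+\{z_k:k\ge0\}$, and define
$$
\beta(x)=M\omega(\mathrm{dist}(x,S)),\qquad M=\int_0^1\frac{\dif x}{\omega(\mathrm{dist}(x,S))}<\infty .
$$
The function $\beta$ is nonnegative and $1$-periodic, and has modulus $M\omega$. It is absolutely continuous with $\int_0^1|\beta'|\le2M\sum_k\omega(z_k)$. Consider
\begin{equation}\label{gate}
\dot X_t=\beta(X_t)-\mE\sin^2(\pi X_t).
\end{equation}
Without the last term, a particle can leave an integer by passing through the zeros of $\beta$. If positive mass does so, the last term makes these zeros impassable from below.

\begin{proposition}\label{gatep}
Eq.\eqref{gate} is strongly well posed, and its solution is a function of the initial value. An integer-valued initial value gives a constant solution.
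\end{proposition}

\begin{proof}
Solutions have $C^1$ paths with speed at most $B=\|\beta\|_\infty+1$, and $e(t)=\mE\sin^2(\pi X_t)$ is continuous.

{\it Case 1: $e(s)=0$.} Suppose $e(t_1)>0$ for some $t_1>s$, and let $s'$ be the last zero of $e$ before $t_1$. Then $X_{s'}\in\mZ$ a.s. During $(s',t_1]$ the path cannot reach $X_{s'}+z_k$. Indeed, at the first such time its derivative would be both nonnegative and equal to $-e(t)<0$. Letting $k\to\infty$ and using $\beta\ge0$, we get
$$
X_{s'}-\int_{s'}^te(r)\dif r\le X_t\le X_{s'},\qquad s'\le t\le t_1 .
$$
So $e(t)\le\pi\int_{s'}^te(r)\dif r$, and Gronwall's inequality contradicts $e(t_1)>0$. Hence $e=0$ after time $s$ and $X$ is constant. The constant process is a solution, since $\beta=0$ on $\mZ$.

{\it Case 2: $e(s)=4c>0$.} We use a transversality argument, as for discontinuous ODEs \cite{bre}. Let $X,\tilde X$ be solutions with $X_s=\tilde X_s$. Choose a deterministic $\delta\in(0,1/(2B)]$ such that $e,\tilde e\ge3c$ on $[s,s+\delta]$, and such that $\beta$ oscillates by at most $c$ on intervals of length $2B\delta$. Until time $s+\delta$, both paths stay in $I=[X_s-B\delta,X_s+B\delta]$.

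If $\beta\ge c$ on $I$, concavity of $\omega$ makes $\beta$ Lipschitz on $I$, with a constant independent of $I$. Otherwise $\beta\le2c$ on $I$. Then each path $X^\theta=\theta X+(1-\theta)\tilde X$, $0\le\theta\le1$, has derivative at most $-c$, so
$$
\int_s^{s+\delta}\!\!\int_0^1|\beta'(X_t^\theta)|\,\dif\theta\,\dif t\le\frac1c\int_0^1|\beta'(x)|\dif x .
$$
In both situations $|\beta(X_t)-\beta(\tilde X_t)|\le\Lambda_t|X_t-\tilde X_t|$, where $\int_s^{s+\delta}\Lambda_t\dif t\le C$ with $C$ deterministic. Gronwall's inequality yields
$$
|X_t-\tilde X_t|\le\exp(C)\int_s^t|e-\tilde e|\,\dif r\le\pi\exp(C)\int_s^t\mE|X_r-\tilde X_r|\,\dif r .
$$
Taking expectations gives $X=\tilde X$ on $[s,s+\delta]$.

Applying the two cases at the last time up to which two solutions agree a.s., we obtain uniqueness. For existence, the Euler polygons of \eqref{gate} are uniformly Lipschitz, so their laws are tight. The drift is bounded and continuous in $(x,\mu)$, so any limit law is that of a solution. Two copies of this solution, conditionally independent given the initial value, coincide by uniqueness. Hence it is a measurable function of the initial value.
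\end{proof}

Since $\int_0^1\dif x/\beta(x)=1$, the relation $\int_0^{\chi(t)}\dif x/\beta(x)=t$ defines a homeomorphism $\chi$ of $[0,1]$. A change of variables gives $\chi(t)=\int_0^t\beta(\chi(s))\dif s$. Thus, for $a\in[0,1)$, the function $\chi_a(t)=\chi\big((t-1+\chi^{-1}(a))^+\big)$ satisfies
\begin{equation}\label{chi}
\dot\chi_a=\beta(\chi_a),\qquad\chi_a(0)=0,\qquad\chi_a(1)=a .
\end{equation}

\subsection{A continuum of mutually singular strong solutions}

We can now assemble the first example.

\begin{theorem}\label{main1}
Assume \eqref{non}. There are coefficients satisfying $(\mathbf H^*_\omega)$ on $[0,3]$ for which \eqref{sig} is strongly well posed, and such that the following holds for every $\mu_0\in\cP_2(\mR)$ and every bounded Borel $h$.

(i) Eq.\eqref{zak} has strong solutions $\Sigma^a$, $a\in[0,1)$, where $\Sigma^0$ is the unnormalized filter. Almost surely, $\Sigma_3^a$ is a nonzero measure concentrated on $(\mZ+a)\times\{\sL_{X_3}\}$.

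(ii) Eq.\eqref{ks} has a continuum of strong solutions from $\mu_0\otimes\delta_{\mu_0}$, and \eqref{fpm} has a continuum of solutions from the Dirac mass at $\mu_0\otimes\delta_{\mu_0}$. In both cases they are mutually singular at time $3$.
\end{theorem}

\begin{proof}
On $[0,2]$ use Lemma \ref{round}. On $[2,3]$ take $\sigma_0=\sigma_1=0$ and
$$
b(2+t,x,\mu)=2t\Big(\beta(x)-\int\sin^2(\pi y)\,\mu(\dif y)\Big),\qquad0\le t\le1 .
$$
Then $(\mathbf H_\omega^*)$ holds. The last piece is \eqref{gate} under the time change $t\mapsto t^2$. By Lemma \ref{round} and Proposition \ref{gatep}, \eqref{sig} is strongly well posed, and its solution from time zero equals $N$ on $[2,3]$.

The frozen drift at time $2+t$ is therefore $2t\beta(x)$. By \eqref{chi} and periodicity, the process
$$
Z^a=X\ \text{ on }[0,2],\qquad Z^a_{2+t}=N+\chi_a(t^2),\quad0\le t\le1,
$$
solves \eqref{fro}, and $Z^0=X$. Let $\Sigma^a=\Sigma^{Z^a}$ be given by Lemma \ref{lift}. Since $Z_3^a\in\mZ+a$, formula \eqref{rep} proves (i).

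The normalizations and the marginal laws of the $\Sigma^a$ solve \eqref{ks} and \eqref{fpm}. The sets $\mZ+a$ are disjoint, and so are the sets of nonzero measures concentrated on $(\mZ+a)\times\cP_2(\mR)$. This proves (ii).
\end{proof}

\begin{remark}
Uniqueness also fails for the filtered martingale problem of \cite[Definitions 4.5 and 4.7]{lq}, taken with bounded test functions having bounded derivatives. By \eqref{rep}, $\Pi_t^{Z^a}(Y^{Z^a})$ is the conditional law of $(Z_t^a,\mu_t)$ given the observation. Projecting It\^o's formula shows that, together with $Y^{Z^a}$, it solves that problem. The observation laws are all equivalent to Wiener measure, while the functionals $\Pi^{Z^a}_3$ are a.s.\ different.
\end{remark}

\begin{remark}\label{auto}
Time dependence serves only to reach every initial law. For $\mu_0=\delta_0$, the autonomous equation \eqref{gate} on $[0,1]$, whose interaction is linear in the law and analytic, is already a counterexample. Its Zakai equation has the solutions $\Gamma^a_t\,\delta_{\chi_a(t)}\otimes\delta_{\delta_0}$, where $\Gamma^a$ is the stochastic exponential of $\int h(t,\chi_a(t),\delta_0)\dif Y_t$. They satisfy \eqref{zak} for the unbounded test functions of \cite{lq} as well.
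\end{remark}

\section{Nonuniqueness of signals and filters for a well-posed nonlinear Fokker-Planck equation}\label{two}

The false solutions in Theorem \ref{main1} violate the consistency relation
\begin{equation}\label{cons}
\tilde\mE\,\Sigma_t=\mu_t\otimes\delta_{\mu_t},
\end{equation}
which every unnormalized filter satisfies. In this section we show that \eqref{cons} and well-posedness of \eqref{nfp} together still do not give uniqueness. We build a block which forces each atom at an even integer to spread with a prescribed profile, but does not prescribe which particle goes where.

\subsection{The coefficients}

First we choose the profile. The Lipschitz equation
\begin{equation}\label{prof}
\dif\zeta_s=-\zeta_s\dif s+(1-|\zeta_s|)^+\dif W_s
\end{equation}
leaves $[-1,1]$ invariant. Two solutions with the same noise satisfy $\mE|\zeta_s-\zeta_s'|^2\le e^{-s}\mE|\zeta_0-\zeta_0'|^2$. So \eqref{prof} has a unique invariant law $\bar\nu$ on $[-1,1]$. It is not a Dirac mass, since the two coefficients have no common zero. Let $\bar m_p$ be its $p$-th moment.

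Next we choose two length scales, each of which is in turn much smaller than the other. Define $\gamma:[0,2]\to[0,1/4]$ by
$$
\int_0^{\gamma(t)}\frac{\dif r}{\omega(r)}=c_2t,\qquad c_2=\frac12\int_0^{1/4}\frac{\dif r}{\omega(r)}.
$$
Then $\gamma(0)=0$ and $\gamma'=c_2\,\omega(\gamma)$, so $\gamma$ is convex. Let $\theta_0:(0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[1,2]$ and to $0$ on $[4,8]$, with $\theta_0(16t)=\theta_0(t)$. Put $\theta_1=1-\theta_0$ and
$$
\ell_i(t)=\gamma\big(t\theta_i(t)+t^3\big)\in(0,\tfrac14],\qquad0<t\le1,\quad i=0,1,
$$
with $\ell_i(0)=0$. Since $t\theta_i'(t)$ is bounded and $\gamma(\tau)\le\tau\gamma'(\tau)$,
\begin{equation}\label{ell1}
|\ell_i'(t)|+\ell_i(t)/t\le C\omega(\ell_i(t)).
\end{equation}
Convexity also gives $\gamma(t^3)\le t^2\gamma(t)$. Thus, for $j\ge1$,
\begin{equation}\label{ell2}
\ell_1\le t^2\ell_0\ \text{ on }I_j:=16^{-j}[1,2],\qquad\ell_0\le t^2\ell_1\ \text{ on }J_j:=16^{-j}[4,8].
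\end{equation}

Fix a Lipschitz function $\eta:\mR\to[0,1]$ equal to $1$ on $[-1/3,1/3]$ and to $0$ outside $(-1/2,1/2)$. For $k\in\mZ$ of parity $i$, set
$$
\eta_k(x)=\eta(x-k),\qquad\xi_k(t,x)=(-1)\vee\Big(\frac{x-k}{\ell_i(t)}\wedge1\Big).
$$
The error in the profiles at even sites and the displacement at odd sites are measured by
\begin{align*}
D_0(t,\mu)&=\ell_0(t)\sum_{k\text{ even}}\ \sum_{p\ge1}2^{-|k|-p}\big|\<\mu,\eta_k(\xi_k^p-\bar m_p)\>\big|,\\
D_1(t,\mu)&=\ell_1(t)\sum_{k\text{ odd}}\<\mu,\eta_k|\xi_k|\>.
\end{align*}
Put
$$
q(t,\mu)=1\wedge\frac{tD_1(t,\mu)}{\ell_0(t)},\qquad u(t,\mu)=1\wedge\frac{tD_0(t,\mu)}{\ell_1(t)}.
$$
Finally let $\hat b=\hat\sigma=0$ at $t=0$, and for $t>0$ define
\begin{align*}
\hat b&=\sum_{k\text{ even}}\eta_k\Big(\ell_0'-q^2\frac{\ell_0}t\Big)\xi_k+\sum_{k\text{ odd}}\eta_k\Big(\ell_1'\xi_k+(u-\xi_k)\frac{\ell_1}t\Big),\\
\hat\sigma&=q\,\frac{\ell_0}{\sqrt t}\sum_{k\text{ even}}\big(1-|\xi_k|\big).
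\end{align*}
The odd sites act as an amplifier. An error at the even sites displaces them while $\ell_1$ is the smaller scale. When $\ell_1$ has become the larger scale, this displacement turns on the dynamics \eqref{prof} at the even sites. This gives a strong correction with only Lipschitz dependence on the law.

\begin{lemma}\label{isblock}
The pair $(\hat b,\hat\sigma)$ is a block.
\end{lemma}

\begin{proof}
The function $\ell_0\eta_k(\xi_k^p-\bar m_p)$ is bounded by $1$ and has Lipschitz constant at most $p+C$ in $x$. The function $\ell_1\sum_{k\text{ odd}}\eta_k|\xi_k|$ is bounded and Lipschitz, uniformly in $t$. So $D_0$ and $D_1$ are $\mD$-Lipschitz uniformly in $t$, and they are jointly continuous for $t>0$. The same is then true of $q^2\ell_0/t$, $u\ell_1/t$ and $q\ell_0/\sqrt t$. This gives the required dependence on $\mu$.

The terms of each sum are supported on nonoverlapping intervals. By \eqref{ell1}, the sum over parity $i$ in $\hat b$ is bounded by $C\omega(\ell_i)$ and has Lipschitz constant at most $C\omega(\ell_i)/\ell_i$ in $x$. Likewise $\hat\sigma^2\le C\ell_0\omega(\ell_0)$ and
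$$
|\hat\sigma(t,x,\mu)-\hat\sigma(t,y,\mu)|^2\le C\ell_0\,\omega(\ell_0)\Big(1\wedge\frac{|x-y|}{\ell_0}\Big)^2 .
$$
Now \eqref{scale} gives the required dependence on $x$. The remaining properties hold because $\ell_i(t)\to0$ as $t\to0$, and $\ell_i$ is bounded below on each $[\delta,1]$.
\end{proof}

\subsection{All solutions starting on the integers}

Let
$$
K_2=\{\mu\in\cP(\mR):\mu(\mZ)=1,\ \mu(2\mZ+1)\ge1/5\}.
$$
This set is closed by the portmanteau theorem.

\begin{proposition}\label{class}
Let $N$ be $\sF_0$-measurable with law in $K_2$. The solutions of the block $(\hat b,\hat\sigma)$ with $X_0=N$ are exactly the processes
\begin{equation}\label{form}
X_t=N+\ell_0(t)\,\Theta\,1_{\{N\text{ even}\}},
\end{equation}
where $\Theta$ is $\sF_0$-measurable and has conditional law $\bar\nu$ given $N=k$, for every even $k$ with $\mP(N=k)>0$.
\end{proposition}

\begin{proof}
Let $X$ be a solution. Write $q_t,u_t,D_0(t),D_1(t)$ for the values at $(t,\sL_{X_t})$. These are deterministic.

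{\it Step 1: on $\{N=k\}$, with $k$ of parity $i$, we have $|X_t-k|\le\ell_i(t)$ for all $t$, a.s.} On a path where this fails, there is an interval $(t_1,t_2)$ on which $\ell_i<|X-k|<1/3$, and $|X_{t_1}-k|=\ell_i(t_1)$. On this interval $\hat\sigma=0$, so the stochastic integral is constant. Also $\xi_k(t,X_t)$ is constantly $1$ or $-1$. The derivative of $|X-k|-\ell_i$ is therefore $-q^2\ell_0/t$ for even $k$, and $(\pm u-1)\ell_1/t$ for odd $k$. Both are nonpositive, a contradiction.

{\it Step 2: the rescaled equations.} On $\{N=k\}$ put $\zeta_t=(X_t-k)/\ell_i(t)\in[-1,1]$ for $t>0$. For odd $k$ we get $t\dot\zeta_t=u_t-\zeta_t$. Since $\zeta$ is bounded,
\begin{equation}\label{odd}
\zeta_t=\frac1t\int_0^tu_s\,\dif s .
\end{equation}
For even $k$, It\^o's formula gives
\begin{equation}\label{even}
\dif\zeta_t=-\frac{q_t^2}t\,\zeta_t\,\dif t+\frac{q_t}{\sqrt t}\,(1-|\zeta_t|)\,\dif W_t .
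\end{equation}
Under $\mP(\cdot\,|N=k)$ this is a deterministic time change of \eqref{prof}. Let $\nu_t^k$ be the conditional law of $\zeta_t$, and let $w_k(t)=\mW_2^2(\nu_t^k,\bar\nu)\le4$. Then
\begin{equation}\label{contr}
w_k(t)\le w_k(s)\exp\Big\{-\int_s^t\frac{q_r^2}r\,\dif r\Big\},\qquad0<s<t\le1 .
\end{equation}

{\it Step 3: $w_k=0$ for every even $k$ with $\mP(N=k)>0$.} Suppose $w_k(t_*)>0$. By \eqref{contr}, $w_k\ge w_k(t_*)$ on $(0,t_*]$. The function
$$
\nu\mapsto\sum_{p\ge1}2^{-p}\Big|\int z^p\,\nu(\dif z)-\bar m_p\Big|
$$
is continuous on the compact space $\cP([-1,1])$ and vanishes only at $\bar\nu$. By Step 1, $\eta_k(X_t)=1_{\{N=k\}}$. Hence $D_0(t)\ge c\,\ell_0(t)$ on $(0,t_*]$ for some $c>0$.

Let $j$ be large. By \eqref{ell2}, $tD_0/\ell_1\ge c/t\ge1$ on $I_j$, so $u=1$ there. By \eqref{odd}, $\zeta_t\ge1/8$ for $t\in J_j$ at all odd sites. These sites carry mass at least $1/5$, so $D_1\ge\ell_1/40$ on $J_j$. By \eqref{ell2} again, $tD_1/\ell_0\ge1/(40t)\ge1$ on $J_j$, so $q=1$ there.

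Each such $J_j$ contributes $\log2$ to $\int_0^{t_*}q_r^2\,\dif r/r$, which therefore diverges. Letting $s\downarrow0$ in \eqref{contr} gives $w_k(t_*)=0$, a contradiction.

{\it Step 4.} By Step 3, $D_0=0$ and hence $u=0$. By \eqref{odd}, the odd sites do not move, so $D_1=0$ and $q=0$. By \eqref{even}, on $\{N\text{ even}\}$ the process $\zeta_t$ is constant for $t>0$. Call this constant $\Theta$, and put $\Theta=0$ on $\{N\text{ odd}\}$. It is measurable for $\sF_{0+}=\sF_0$, and it has the stated conditional laws. This is \eqref{form}.

Conversely, along \eqref{form} we have $D_0=D_1=0$. Thus $\hat\sigma=0$ and $\hat b=\ell_0'\Theta1_{\{N\text{ even}\}}$, so \eqref{form} is a solution.
\end{proof}

\subsection{One curve of marginals and a continuum of filters}

Let $Q$ be the quantile function of $\bar\nu$, and put $Q_a(v)=Q(v+a\bmod1)$ for $a\in[0,1)$. Each $Q_a$ maps the uniform law on $(0,1)$ to $\bar\nu$. No two of these functions agree a.e. Otherwise $Q_a=Q$ a.e.\ for some $a\in(0,1)$, and then $\int_0^aQ=\int_{1-a}^1Q$. This is impossible for a nonconstant nondecreasing function. Let $\Phi$ be the standard normal distribution function.

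\begin{theorem}\label{main2}
Assume \eqref{non}. There are coefficients satisfying $(\mathbf H_\omega^*)$ on $[0,3]$ with the following properties.

(i) Eq.\eqref{nfp} has exactly one solution from every initial time and every law in $\cP(\mR)$.

(ii) For every initial value $X_0$, Eq.\eqref{sig} has a continuum of solutions, adapted to the filtration of $(X_0,W,V)$, with pairwise different laws on $C[0,3]$.

(iii) For every $\mu_0\in\cP_2(\mR)$ and every bounded Borel $h$, Eq.\eqref{zak} has a continuum of strong solutions satisfying \eqref{cons}. Each is the unnormalized filter of a solution of \eqref{sig}--\eqref{obs}.
\end{theorem}

\begin{proof}
Use Lemma \ref{round} on $[0,2]$ and the block $(\hat b^{K_2},\hat\sigma^{K_2})$, shifted in time, on $[2,3]$. By Lemmas \ref{switch} and \ref{isblock}, $(\mathbf H_\omega^*)$ holds.

(i) Recall that the solutions of \eqref{nfp} are the marginal curves of weak solutions of \eqref{sig}. Up to time $2$, existence and uniqueness follow from Lemma \ref{round}. From a later time, or from time $2$ and a law outside $K_2$, they follow from Lemma \ref{switch}(ii). From time $2$ and a law in $K_2$, they follow from Lemma \ref{switch}(i) and Proposition \ref{class}, since the law of $N$ determines the marginals of \eqref{form}.

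(ii) By Lemma \ref{round}, the law of $N=X_2$ lies in $K_2$ and $\mP(N\text{ even})>0$. Let $F_k$ be the conditional distribution function of $X_1$ given $N=k$. It is continuous, so $U=F_N(X_1)$ is uniform and independent of $N$. By Proposition \ref{class}, each choice $\Theta=Q_a(U)$ continues the solution to $[2,3]$. In each case $X_3$ is a function of $X_1$. For different $a$ these functions differ on a set of positive $\sL_{X_1}$-measure. So the laws of $(X_1,X_3)$ differ.

(iii) The variable $G=V_2-V_1$ is independent of $\sF_1$, hence of $N$. Let $X^a$ be the solution with $\Theta=Q_a(\Phi(G))$, and let $\Sigma^a$ be its unnormalized filter. By Lemma \ref{lift}, $\Sigma^a$ solves \eqref{zak} and satisfies \eqref{cons}.

The increment of the observation over $[1,2]$ is $H+G$, where $H=\int_1^2h(t,X_t,\mu_t)\dif t$ is $\sF_1$-measurable and does not depend on $a$. The bounded function $f=\sum_{k\text{ even}}\eta_k\xi_k(1,\cdot)$ satisfies $f(X_3^a)=\Theta1_{\{N\text{ even}\}}$. So \eqref{rep} gives, for real $\lambda$,
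$$
\tilde\mE\big[\<\Sigma_3^a,f\>e^{\mathrm i\lambda(Y_2-Y_1)}\big]=\mE\big[1_{\{N\text{ even}\}}e^{\mathrm i\lambda H}\big]\;\mE\big[Q_a(\Phi(G))e^{\mathrm i\lambda G}\big].
$$
The first factor is nonzero near $\lambda=0$. The second is entire in $\lambda$ and determines $Q_a$ a.e., by uniqueness of Fourier transforms. Hence $\Sigma^a$ determines $a$.
\end{proof}

\begin{remark}
Without common noise, the stochastic PDE (1.6) of \cite{lsz} is \eqref{nfp}, and their SDE (1.3) has the same solution laws as \eqref{sig}. So parts (i) and (ii) show that uniqueness for the former, even from all initial times and laws, does not imply uniqueness for the latter.
\end{remark}

For ordinary SDEs, uniqueness in law implies uniqueness of the joint law of the solution and the noise. Together with strong existence it implies pathwise uniqueness \cite{ch}. The same block shows that both statements fail here.

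\begin{corollary}\label{cherny}
Assume \eqref{non}. There are coefficients satisfying $(\mathbf H_\omega^*)$ on $[0,3]$, with $\sigma_1=0$, for which \eqref{sig} has weak existence and uniqueness in law from every initial time and law. Nevertheless, from $\sL_{X_0}=\frac12(\delta_0+\delta_1)$ it has a continuum of solutions, adapted to the filtration of $(X_0,W)$, with pairwise different laws of $(X,W)$.
\end{corollary}

\begin{proof}
Take zero coefficients on $[0,2]$ and $(\hat b^{K_2},\hat\sigma^{K_2})$ on $[2,3]$. Solutions are constant up to time $2$, and the law of $N$ determines the law of the whole path \eqref{form}. So Lemma \ref{switch} and Proposition \ref{class} give the first claim. For the second, take $\Theta=Q_a(\Phi(W_1))$, $a\in[0,1)$.
\end{proof}

\section{Conclusion}\label{con}

We have studied bounded coefficients which are Lipschitz in the law and have a concave modulus $\omega$ in space, in the sense of $(\mathbf H_\omega)$. Strong well-posedness of the signal implies uniqueness of strong solutions of the space-distribution dependent Zakai equation throughout this class if and only if $\omega$ is Osgood. For every other modulus, well-posedness of the nonlinear Fokker-Planck equation does not imply uniqueness in law, and uniqueness in law does not imply joint uniqueness in law. Any extension of \cite[Theorem 4.9]{lq} to a whole class $(\mathbf H_\omega)$ with $\omega$ not Osgood therefore needs a hypothesis beyond well-posedness of the system.

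Our examples have degenerate noise. Some degeneracy is necessary, since for bounded continuous uniformly elliptic coefficients the frozen martingale problem is well posed \cite{sv}. Remark \ref{auto} gives an autonomous version of the first example, with a smooth interaction, for a Dirac initial law. We do not know whether the second example has such a version.

\end{document}
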